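# How Memory Makes Full-Matrix Adam a Second-Order Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-matrix Adam and one-sided Shampoo precondition with the square root of an exponential average of gradient outer products. They are often called second-order methods, yet removing their memory leaves normalized gradient descent and spectral descent. We prove that memory makes them second-order in two precise senses. First, with projection onto a ball and a decaying learning rate, they solve every least-squares problem of dimension $d$ and condition number $\kappa$ to accuracy $\eta$ in $O(d^6\log^4(d\kappa/\eta))$ steps. No gradient noise, alignment with the Hessian, or random initialization is needed, and the result extends to non-quadratic losses near a minimizer. The memoryless counterpart needs $\Omega(\sqrt\kappa)$ steps under every nonincreasing schedule, already for $d=2$. Second, on every smooth strongly convex loss, full-matrix Adam with $1-\beta_2$ proportional to a vanishing learning rate, and with its averages initialized at the first gradient, follows the path of Newton's flow.

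## 1 Introduction

The update of a modern optimizer depends on exponential averages of past gradients, that is, on its *memory*. Cattaneo and Shigida [1] analyze such an algorithm by freezing its history at the current iterate and adding a correction proportional to the learning rate. They interpret this correction for AdamW and Lion, and leave the role of memory in Shampoo-type methods open. We show that for matrix preconditioners, memory can change the dependence on the condition number from polynomial to polylogarithmic.

The parameter is a matrix $\theta\in\mathbb R^{d\times b}$, the loss is $\mathcal L$, and $G_n=\nabla\mathcal L(\theta_n)$. We study the iteration

$$
\begin{aligned}
M_n&=\beta_1M_{n-1}+(1-\beta_1)G_n,\\
V_n&=\beta_2V_{n-1}+(1-\beta_2)(G_nG_n^{\mathsf T}+\varepsilon I),\qquad S_n=V_n^{1/2},\\
\theta_{n+1}&=\operatorname{Proj}^{S_n}_{\mathcal X}(\theta_n-h_nF_n),\qquad F_n=S_n^{-1}M_n.
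\end{aligned}\tag{1}
$$

Here $\beta_1,\beta_2\in[0,1)$, $\varepsilon>0$, and $h_n>0$ is the learning rate, which absorbs any scalar bias correction. The set $\mathcal X\ni\theta_0$ is closed and convex. The projection is taken in the norm defined by $S_n$, as in [2, 3]. The buffers $(M_{-1},V_{-1})$ are either $(0,\varepsilon I)$, a *cold start*, or $(G_0,G_0G_0^{\mathsf T}+\varepsilon I)$, a *warm start*.

**Example 1.1 (Full-matrix Adam; [2, 4]).** Take $b=1$. With $\beta_1=0$ this is full-matrix RMSProp.

**Example 1.2 (One-sided Shampoo; [5, 6, 7]).** Take $b>1$. One $d\times d$ preconditioner acts on all columns of a weight matrix.

**Example 1.3 (The memoryless counterpart).** Replacing the whole history by the current iterate gives

$$
F_n=(G_nG_n^{\mathsf T}+\varepsilon I)^{-1/2}G_n.\tag{2}
$$

For small $\varepsilon$ this is normalized gradient descent if $b=1$, and spectral descent (Muon without momentum) in general [8].

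For fixed $\varepsilon,\beta_1,\beta_2$ and vanishing learning rate, the theory of [1] says that (1) is a small perturbation of (2). Its constants deteriorate as $\varepsilon\to0$ or $\beta_2\to1$. We work with small $\varepsilon$ and long memory, where the two algorithms separate.

Section 2 explains the mechanism on a quadratic. Section 3 gives the main result, a non-asymptotic convergence bound in which the condition number appears only inside a logarithm. Section 4 applies it to least squares and proves the separation from (2). Section 5 identifies the small-step trajectory on general strongly convex losses, and Section 6 discusses limitations. Related work and proofs are in the appendices.

### 1.1 Notation

Put $\delta=1-\beta_2$, so that $1/\delta$ is the length of the second-moment memory. We write $\langle Y,Y'\rangle=\operatorname{tr}(Y^{\mathsf T}Y')$, $|Y|$ for the Frobenius norm, and $\|Y\|$ for the operator norm. For $P\succeq0$, let $\langle Y,Y'\rangle_P=\langle Y,PY'\rangle$ and $|Y|_P^2=\langle Y,Y\rangle_P$. Constants denoted by $C$ may change from line to line.

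## 2 Building Intuition: RMSProp on a Quadratic

This section is heuristic. Take $b=1$, $\beta_1=0$, no projection, and $\mathcal L=\frac12z^{\mathsf T}Hz$ with $z=\theta-\theta_*$. Then

$$
z_{n+1}=(I-A_n)z_n,\qquad A_n=P_n^{-1}H,\qquad P_n=S_n/h_n.
$$

Ignoring $\varepsilon$, we have $V_n=H\Sigma_nH$, where $\Sigma_n$ averages the matrices $z_kz_k^{\mathsf T}$. If $|z_k|\le D$, then $V_n\preceq D^2H^2$, and hence $S_n\preceq DH$. Every eigenvalue of $A_n$ is therefore at least $h_n/D$, whatever the condition number.

The same bound holds for the memoryless method, whose preconditioner can change completely at each step. Memory adds persistence. If the learning rate decays faster than $S_n$ can shrink, then $P_n$ increases. Its total relative variation is then bounded by the growth of $\log\det P_n$, which is of order $d\log\kappa$. So $A_n$ is nearly constant on most time windows.

The difficulty is that $S_n$ has no useful lower bound. Eigenvalues of $A_n$ may exceed the stability threshold $2$, and the loss may spike. We therefore use the indefinite form $J=z^{\mathsf T}(2P-H)z$. For frozen $P$, in a $P$-orthonormal eigenbasis of $A$, one step changes $J$ by

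$$
-\sum_i a_i(2-a_i)^2z_i^2.
$$

Suppose no eigenvalue $a_i$ is close to $2$. Then a positive $J$ decays exponentially, and a negative $J$ grows exponentially in magnitude. A trajectory that stays bounded over a long window must be exponentially small in the middle of that window.

Finally, each eigenvalue of $A_n$ decreases steadily, so it passes the value $2$ at most once. Most windows avoid these crossings.

## 3 General Theory: Memory Removes the Condition Number

Fix a step $n_0\ge0$ and put $N=\lfloor1/(2\delta)\rfloor$. The first assumption says that the gradient is linear up to a small relative error.

**Assumption 3.1 (Near-linear gradient).** There are a point $\theta_*$, a positive definite $H\in\mathbb R^{d\times d}$, and numbers $0<\rho\le D$ and $\nu\ge0$ with the following properties. The set $\mathcal X$ contains $\{\theta:\|\theta-\theta_*\|\le\rho\}$. With $Z_n=\theta_n-\theta_*$ and $W_n=H^{-1}G_n-Z_n$,

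$$
\|Z_n\|\le D,\qquad \|W_n\|\le D,\qquad |W_n|_H\le\nu|Z_n|_H\qquad(0\le n\le n_0+N).\tag{3}
$$

For the quadratic $\frac12|\theta-\theta_*|_H^2$ we have $W_n=0$, so (3) is automatic when $\mathcal X$ lies within distance $D$ of $\theta_*$. The assumption also allows $\mathcal X=\mathbb R^{d\times b}$, in which case it requires the unprojected iterates to stay within distance $D$.

**Assumption 3.2 (Cooldown).** For $n_0\le n<n_0+N$,

$$
1-4\delta\le h_{n+1}/h_n\le1-\delta.\tag{4}
$$

The learning rates before step $n_0$ are arbitrary. The schedule $h_n=h_0\beta_2^n$ satisfies (4). So does a stretch near the end of any linear decay to zero that lasts at least $1/\delta$ steps.

### 3.1 Bounding the Preconditioner

Let both assumptions hold, with $\delta\le1/100$ and $\sqrt\varepsilon\le D\lambda_{\min}(H)$. For a target accuracy $\eta\in(0,1)$, put

$$
\Lambda=\log\frac{3dD\lambda_{\max}(H)}{\eta\sqrt\varepsilon}\ge1,\qquad h=h_{n_0},\qquad P_n=S_n/h_n.
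$$

During the cooldown, $h/10\le h_n\le h$.

By (3), $G_nG_n^{\mathsf T}\preceq4D^2H^2$, so $\varepsilon I\preceq V_n\preceq5D^2H^2$. The square root is operator monotone, which gives

$$
\sqrt\varepsilon\,I\preceq S_n\preceq3DH.\tag{5}
$$

Next let $\psi_n=\log\det V_n-\log\det(\beta_2V_{n-1})$. The eigenvalues of $(\beta_2V_{n-1})^{-1}V_n$ are at least one and have product $e^{\psi_n}$. Hence $\beta_2V_{n-1}\preceq V_n\preceq e^{\psi_n}V_{n-1}$. Take square roots and use (4). For $n_0<n\le n_0+N$ we obtain

$$
e^{\delta/2}P_{n-1}\preceq P_n,\qquad P_n-P_{n-1}\preceq\alpha_nP_n,\qquad \alpha_n:=\psi_n/2+5\delta.\tag{6}
$$

The sum of the $\psi_n$ over the cooldown telescopes, and is at most $d\log(5D^2\lambda_{\max}(H)^2/\varepsilon)+d$. Therefore

$$
\sum_{n=n_0+1}^{n_0+N}\alpha_n\le4d\Lambda.\tag{7}
$$

### 3.2 Convergence Bound

**Theorem 3.3 (Logarithmic dependence on the condition number).** *For each $\beta_1\in[0,1)$ there is a constant $C_0$, depending only on $\beta_1$, with the following property. Let Assumptions 3.1 and 3.2 hold with $\nu\le1/(C_0d)$, and let $\sqrt\varepsilon\le D\lambda_{\min}(H)$. If*

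$$
C_0\,d^3\Lambda^2D\,\delta\ \le\ h_{n_0}\ \le\ \rho\sqrt\delta,\tag{8}
$$

*then, from either start, at least nine tenths of the iterates $\theta_{n_0+1},\dots,\theta_{n_0+N}$ satisfy*

$$
|\theta_n-\theta_*|\le\eta D.
$$

The proof is in Appendix B.

The interval (8) is nonempty once the memory is long enough, namely when $1/\delta\ge C_0^2(D/\rho)^2d^6\Lambda^4$. The cooldown lasts half a memory length. The hyperparameters depend on $H$ only through crude bounds on its extreme eigenvalues, and a loose bound costs only a logarithm.

## 4 Application: Least Squares With and Without Memory

Let $\mathcal L(\theta)=\frac12|\Phi\theta-y|^2$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of $\Phi^{\mathsf T}\Phi$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Corollary 4.1 (Least squares in polynomially many steps).** *Let $\Phi$ have rank $d$, and let the minimum-norm minimizer satisfy $|\theta_*|\le r$. Run full-matrix Adam from $\theta_0=0$ with*

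$$
\mathcal X=\{|\theta|\le2r\},\qquad h_n=r\sqrt\delta\,\beta_2^n,\qquad \sqrt\varepsilon=r\lambda_{\min},\qquad \frac1\delta\ge9C_0^2d^6\log^4\frac{9d\kappa}{\eta}.
$$

*Then at least nine tenths of the first $\lfloor1/(2\delta)\rfloor$ iterates lie within $3\eta r$ of $\theta_*$.*

*Proof.* All gradients lie in the row space of $\Phi$, so $S_n$ preserves that space and its orthogonal complement. The projection of a point of the row space stays there, since deleting the orthogonal component decreases both the norm and the $S_n$-distance. Apply Theorem 3.3 on the row space with $n_0=0$, $\nu=0$, $\rho=r$ and $D=3r$. ∎

If $\Phi$ has full column rank, the same bound holds for one-sided Shampoo with any number $b$ of outputs. Take $\|\theta_*\|\le r$ and $\mathcal X=\{\|\theta\|\le2r\}$.

Without memory, no such bound is possible.

**Proposition 4.2 (The memoryless method is slow).** *Let $d=2$, $b=1$, $\mathcal L(x,y)=\frac12(x^2+y^2/\kappa)$, $\mathcal X=\{|\theta|\le2\}$ and $\sqrt\varepsilon\le3/\kappa$. For every schedule $1\ge h_0\ge h_1\ge\dots>0$ there is a $\theta_0\in\mathcal X$ from which the memoryless method (2) satisfies $|\theta_n|\ge3/4$ for all $n\le\sqrt\kappa/12$.*

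The proof is in Appendix C. On the same problem, with $\sqrt\varepsilon=1/\kappa$, Theorem 3.3 gives any fixed accuracy in $O(\log^4\kappa)$ steps from every starting point. This includes $\beta_1=0$, so the gain comes entirely from the memory of the second moment.

## 5 Further Implications

### 5.1 Non-Quadratic Losses

Let $b=1$, and let $\theta_*$ be a minimizer of a $C^2$ loss with $H=\nabla^2\mathcal L(\theta_*)\succ0$. Suppose that on $\mathcal X$

$$
\|H^{-1}(\nabla^2\mathcal L(\theta)-H)\|\le K|\theta-\theta_*|.
$$

The local theory of Newton's method uses Lipschitz conditions of this affine covariant type, and gives a convergence radius of order $1/K$ [9].

Here $W_n=H^{-1}\Xi_nZ_n$, where $\Xi_n$ is the average of $\nabla^2\mathcal L-H$ over the segment from $\theta_*$ to $\theta_n$. If $\mathcal X$ lies within distance $D$ of $\theta_*$, then $\|H^{-1}\Xi_n\|\le KD$. The symmetric matrix $H^{-1/2}\Xi_nH^{-1/2}$ is similar to $H^{-1}\Xi_n$, so its norm is also at most $KD$.

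Thus Theorem 3.3 applies with $\nu=KD$ whenever $D\le1/(C_0dK)$. This radius is within a factor $O(d)$ of the one in Newton's theory, whatever the condition number.

### 5.2 The Small-Step Trajectory Is Newton's Path

Newton's flow $\dot\theta=-\nabla^2\mathcal L(\theta)^{-1}\nabla\mathcal L(\theta)$ satisfies $\nabla\mathcal L(\theta(t))=e^{-t}G_0$. It moves from $\theta_0$ to the minimizer along the curve

$$
\mathcal N=\{\theta:\nabla\mathcal L(\theta)\in\mathbb RG_0\}.
$$

Full-matrix Adam follows the same curve. This needs no projection, no cooldown, and no closeness to a quadratic.

**Theorem 5.1 (Conservation of the gradient's column space).** *Let $\mathcal L$ be strongly convex with Lipschitz gradient on $\mathcal X=\mathbb R^{d\times b}$. Suppose $G_0$ has rank $b<d$, and let $\Pi$ be the orthogonal projector onto its column space. Fix $\beta_1\in[0,1)$ and $\ell,T>0$. Run (1) from the warm start with $h_n=h$, $\delta=h/\ell$ and $0<\varepsilon\le h^2$.*

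*There is a constant $C$, independent of $h$ and $\varepsilon$, such that if $h\le1/C$ and $h\log(1/\varepsilon)\le1/C$, then*

$$
\max_{n\le T/h}|(I-\Pi)G_n|\le C\sqrt{h\log(1/\varepsilon)}.
$$

*Moreover, $\min_{n\le T/h}|G_n|^2\le C'/T$, where $C'$ depends only on $\mathcal L$ and $\theta_0$.*

The proof is in Appendix D.

For $b=1$, the map $\nabla\mathcal L$ is a bijection with Lipschitz inverse. The iterates therefore stay within $O(\sqrt{h\log(1/\varepsilon)})$ of $\mathcal N$, and they reach an $O(T^{-1/2})$ neighborhood of the minimizer. On a quadratic, $\mathcal N$ is the straight line through $\theta_0$ and the minimizer. The memoryless method (2) follows the path of gradient flow instead.

## 6 Limitations and Future Directions

Theorem 3.3 needs bounded iterates, which the projection guarantees. We do not know whether a polynomial bound holds unconditionally without it. The theorem controls most iterates rather than the last one, because the proof does not exclude late loss spikes. For least squares this is harmless: the iterate of smallest loss is accurate up to a factor $\sqrt\kappa$, which the logarithm absorbs.

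The exponents in $d^6\Lambda^4$ are not optimized, and the required memory is far longer than is used in practice. Some polynomial dependence on $d$ is unavoidable, since gradient methods need order $\min(d,\sqrt\kappa)$ steps on quadratics in the worst case [10]. Conjugate gradients already solves least squares in $d$ steps. Our result concerns what a standard deep learning optimizer can do.

Theorem 5.1 uses the warm start, and its constant can grow rapidly with $T/\ell$ and with the conditioning. All results assume full-batch gradients and exact arithmetic. Mini-batch noise and two-sided Shampoo remain open.

## A Related Literature

Comparing an optimizer with its frozen-history version is the method of [1], extended to mini-batch Adam in [11]. Those analyses are perturbative in the learning rate. Our results concern different parameter ranges and do not contradict them.

The standard guarantees for full-matrix and Shampoo-type methods come from regret or descent arguments [2, 4, 5, 6, 7]. On quadratics they give iteration bounds polynomial in the condition number or the inverse accuracy. The closest complexity result we know is due to Das et al. [12], for diagonal Adam without momentum. They replace $\kappa$ by $O(\min(d,\kappa))$ for diagonal Hessians and by $O(\min(d\sqrt{d\kappa},\kappa))$ for diagonally dominant ones. In Theorem 3.3 the Hessian is arbitrary and need not commute with the preconditioner. We are not aware of an earlier bound for (1) that is polylogarithmic in $\kappa$.

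Whether these methods use curvature has been debated. Kunstner et al. [14] caution against reading gradient outer products as a Hessian. Bernstein and Newhouse [8] identify memoryless Shampoo with spectral descent, and Eschenhagen et al. [15] find experimentally that its averages improve on Muon. Wang et al. [16] relate SOAP to Newton's method under structural approximations. Cohen et al. [13] argue, through a heuristically derived flow, that oscillations make RMSProp implicitly second-order. Theorem 3.3 proves a statement of this kind for the discrete full-matrix algorithm.

Several ingredients of the proofs are borrowed. The log-determinant bound comes from [17], and its version for exponential averages from [18]. The threshold $a_*$ below is the stability threshold in [19]. The energy in Appendix B resembles the Lyapunov functions used to prove period-two behavior in threshold networks [20]. Indefinite quadratic forms are a classical tool for exponential dichotomies [21].

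## B Proof of Theorem 3.3

Constants $C,c_0,c_1,C_2$ depend only on $\beta_1$, and $C_0$ is chosen last. Put

$$
a_*=\frac{2(1+\beta_1)}{1-\beta_1}\ge2,\qquad \omega=\frac1{200d},\qquad \gamma=\frac h{30D}.
$$

Condition (8) forces $\sqrt\delta\le1/(C_0d^3)$. For large $C_0$ we therefore have $\delta\le\min\{1/100,(1-\beta_1)/2\}$, $h\le D$ and $\gamma\le\omega^2$. In particular, Section 3.1 and Lemma E.1 apply.

The matrix $A_n=P_n^{-1}H$ is self-adjoint for $\langle\cdot,\cdot\rangle_{P_n}$, and $|Y|_H^2=\langle Y,A_nY\rangle_{P_n}$. By (5), its eigenvalues are at least $\gamma$. Call a step $n$ *resonant* if some eigenvalue of $A_n$ is within $\omega$ of $a_*$. In Steps 1–3, $n_0<n<n_0+N$.

### Step 1: An indefinite energy

Define

$$
R_n=H^{-1}M_n,\qquad B_n=R_n+R_{n-1},\qquad E_n=\theta_n-h_nF_n-\theta_{n+1}.
$$

Thus $E_n$ is the displacement removed by the projection. The iteration becomes

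$$
Z_{n+1}=Z_n-A_nR_n-E_n,\tag{9}
$$

$$
Z_n+W_n=\frac{R_n-\beta_1R_{n-1}}{1-\beta_1}=\frac12B_n+\frac{a_*}4(R_n-R_{n-1}).\tag{10}
$$

Set

$$
\begin{aligned}
J_n&=|Z_n|_{P_{n-1}}^2+\langle R_{n-1},Z_n\rangle_H+\frac{a_*}4|R_{n-1}|_H^2,\\
\Gamma_n&=\tfrac14|B_n|_H^2+|E_n|_{P_n}^2+|W_n|_H^2,\\
Q_n&=|Z_n|_{P_n}^2.
\end{aligned}
$$

Take the $P_n$-inner product of (9) with $Z_n+Z_{n+1}$. This gives

$$
|Z_{n+1}|_{P_n}^2+\langle R_n,Z_{n+1}\rangle_H
=|Z_n|_{P_n}^2-\langle R_n,Z_n\rangle_H-\langle E_n,Z_n+Z_{n+1}\rangle_{P_n}.
$$

By (10),

$$
\langle B_n,Z_n\rangle_H=\tfrac12|B_n|_H^2+\tfrac{a_*}4\big(|R_n|_H^2-|R_{n-1}|_H^2\big)-\langle B_n,W_n\rangle_H.
$$

Combining the two identities,

$$
J_{n+1}-J_n=|Z_n|_{P_n-P_{n-1}}^2-\tfrac12|B_n|_H^2+\langle B_n,W_n\rangle_H-\langle E_n,Z_n+Z_{n+1}\rangle_{P_n}.\tag{11}
$$

We claim that the projection only decreases the energy. Its optimality condition is $\langle E_n,\theta_{n+1}-\theta\rangle_{P_n}\ge0$ for all $\theta\in\mathcal X$. By Lemma E.1 and (8), $\|h_nF_n\|\le2\rho$, so $\theta=\theta_*-h_nF_n/2$ belongs to $\mathcal X$. Since $Z_n+Z_{n+1}=E_n+2(\theta_{n+1}-\theta)$, we get

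$$
\langle E_n,Z_n+Z_{n+1}\rangle_{P_n}\ge|E_n|_{P_n}^2.
$$

Insert this in (11). Then use (3), (6) and $\langle B_n,W_n\rangle_H\le\frac14|B_n|_H^2+|W_n|_H^2$:

$$
J_{n+1}\le J_n-\Gamma_n+\alpha_nQ_n+2\nu^2|Z_n|_H^2.\tag{12}
$$

### Step 2: Away from resonance, the dissipation controls the state

Write $\Gamma_n^+=\Gamma_n+\Gamma_{n+1}$. Subtract (10) at step $n$ from (10) at step $n+1$, and use (9). The result is

$$
(a_*I-A_n)R_n=U_n+E_n,\qquad U_n=\frac{B_{n+1}+\beta_1B_n}{1-\beta_1}-W_{n+1}+W_n.
$$

Here $|U_n|_H^2+|E_n|_{P_n}^2\le C\Gamma_n^+$.

Suppose $n$ is not resonant. Every eigenvalue $a$ of $A_n$ then satisfies

$$
\frac{1+a}{(a_*-a)^2}\le\frac C{\omega^2},\qquad \frac1{a(a_*-a)^2}\le\frac1\gamma.
$$

For the second inequality, treat $a\le1$ and $a>1$ separately, and use $\gamma\le\omega^2$. Expanding in a $P_n$-orthonormal eigenbasis of $A_n$ gives

$$
|R_n|_H^2\le C\omega^{-2}\Gamma_n^+,\qquad |R_n|_{P_n}^2\le C\gamma^{-1}\Gamma_n^+.
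$$

No upper bound on the eigenvalues of $A_n$ was needed.

Both $R_{n-1}$ and $Z_n$ are fixed linear combinations of $R_n$, $B_n$ and $W_n$. Since $|\cdot|_{P_n}^2\le\gamma^{-1}|\cdot|_H^2$, it follows that

$$
|Z_n|_H^2+|R_{n-1}|_H^2\le C\omega^{-2}\Gamma_n^+,\qquad Q_n+|J_n|\le C\gamma^{-1}\Gamma_n^+.\tag{13}
$$

If also $\alpha_n\le1/2$, then (6) gives $Q_n\le2|Z_n|_{P_{n-1}}^2$. By the definition of $J_n$ and (13),

$$
Q_n\le2J_n+C\omega^{-2}\Gamma_n^+.\tag{14}
$$

### Step 3: Exponential decay or exponential growth

Suppose $n$ is not resonant and $\alpha_n\le c_0\omega^2$. For large $C_0$ we also have $\nu^2\le c_0\omega^2$. Choose $c_0\le1/8$ small enough that (13) and (14) give

$$
\alpha_nQ_n+2\nu^2|Z_n|_H^2\le2\alpha_nJ_n+\tfrac14\Gamma_n^+.
$$

Put $K_n=J_n-\Gamma_n/2$. Then (12) yields

$$
K_{n+1}\le(1+2\alpha_n)K_n-\big(\tfrac14-\alpha_n\big)\Gamma_n-\tfrac14\Gamma_{n+1}
\le(1+2\alpha_n)K_n-\tfrac18\Gamma_n^+.\tag{15}
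$$

By (13), $|K_n|\le C\gamma^{-1}\Gamma_n^+$. Hence, for some $c_1\in(0,1)$,

$$
K_{n+1}\le(1+2\alpha_n)K_n-c_1\gamma|K_n|.\tag{16}
$$

### Step 4: The middle of a quiet window

We first bound $K_k$ at every step $n_0<k\le n_0+N$. The matrices $Z_k$, $W_k$, $R_k$, $R_{k-1}$ and $h_kF_k$ have operator norm at most $2D$ and rank at most $d$. Since $\theta_k\in\mathcal X$, we have $|E_k|_{P_k}\le|h_kF_k|_{P_k}$. Together with (5), this gives

$$
|K_k|\le\overline K:=CdD^3\lambda_{\max}(H)/h.
$$

Let $m=\lceil C_2\Lambda/\gamma\rceil$. Call $n$ *quiet* if the window $[n-m,n+m]$ meets three conditions:

- it lies inside $(n_0,n_0+N)$;
- it contains no resonant step;
- the sum of the $\alpha_k$ over it is at most $c_0\omega^2$.

Then (16) holds throughout the window. Fix $j\in\{n,n+1\}$.

If $K_j>0$, all earlier values in the window are positive, because (16) propagates nonpositivity forward. Iterating (16) gives $K_j\le e^{1-c_1\gamma m}\,\overline K$.

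If $K_j\le0$, then (16) gives $(1+c_1\gamma)^m|K_j|\le|K_{n+m+1}|\le\overline K$.

In both cases $|K_j|\le e^{1-c_1\gamma m/2}\,\overline K$.

By (15), $\Gamma_n^+\le16(|K_n|+|K_{n+1}|)$. So (14) gives $Q_n\le Cd^2(|K_n|+|K_{n+1}|)$. By (5), $Q_n\ge\sqrt\varepsilon\,|Z_n|^2/h$. Therefore

$$
|Z_n|^2\le Cd^3D^2\,\frac{D\lambda_{\max}(H)}{\sqrt\varepsilon}\,e^{-c_1C_2\Lambda/2}
\le C\eta^2D^2e^{(3-c_1C_2/2)\Lambda}.
$$

For large $C_2$, every quiet step satisfies $|Z_n|\le\eta D$.

### Step 5: Most steps are quiet

By (6) and the min–max principle, each ordered eigenvalue of $A_n$ shrinks by a factor of at least $e^{\delta/2}$ per step. The steps at which it is within $\omega$ of $a_*$ thus form a single interval. The number of these steps is at most

$$
1+\frac2\delta\log\frac{a_*+\omega}{a_*-\omega}\le1+\frac{4\omega}\delta.
$$

So at most $d(4\omega/\delta+2m+1)$ windows contain a resonant step.

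By (7), at most $(2m+1)\,4d\Lambda/(c_0\omega^2)$ windows violate the bound on the sum of the $\alpha_k$. At most $2m+1$ windows extend beyond the allowed range. The number of steps that are not quiet is therefore at most

$$
\frac{4d\omega}\delta+Cmd^3\Lambda
\le\frac1{50\delta}+\frac{Cd^3\Lambda^2D}h
\le\Big(\frac1{50}+\frac C{C_0}\Big)\frac1\delta,
$$

where the last inequality is (8). For large $C_0$ this is less than $N/10$. ∎

## C Proof of Proposition 4.2

Let $N=\lfloor\sqrt\kappa/12\rfloor$. We may assume $N\ge1$. Put $s=1/(4N)$, so that $\kappa s^2\ge9$.

Let $m$ be the number of indices $n<N$ with $h_n\ge s$. Define $u_m=s/2$ and $u_n=h_n-u_{n+1}$ for $n<m$. Since the schedule is nonincreasing, backward induction gives

$$
s/2\le u_n\le h_n-s/2\qquad(n<m).
$$

Start at $(x_0,y_0)=(u_0,1)$. We claim that for $n\le m$,

$$
|x_n-(-1)^nu_n|\le ns^2,\qquad 1-ns\le y_n\le1.
$$

Suppose this holds at some $n<m$. Since $ns^2\le s/4$, we have $|x_n|\ge s/4$ and $\operatorname{sign}x_n=(-1)^n$. The update (2) is

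$$
F_n=\frac{(x_n,\ y_n/\kappa)}{\sqrt{x_n^2+y_n^2/\kappa^2+\varepsilon}}.
$$

Its coordinates satisfy

$$
|F_{n,1}-(-1)^n|\le\frac{10/\kappa^2}{2x_n^2}\le\frac{80}{\kappa^2s^2}\le s^2,\qquad
0\le F_{n,2}\le\frac4{\kappa s}\le s.
$$

Since $h_n\le1$ and $u_n-h_n=-u_{n+1}$, the claim follows at step $n+1$.

Each step with $m\le n<N$ has length at most $s$. Hence $y_n\ge1-Ns=3/4$ for all $n\le N$. All these points have norm at most $\sqrt2+1/4<2$, so the projection is never active. ∎

## D Proof of Theorem 5.1

Throughout, $0\le n\le T/h$, and sums run over this range. Constants $C,c>0$ are independent of $h$ and $\varepsilon$. Put $\zeta=h\log(1/\varepsilon)$, which we may take as small as needed.

### Step 1: Bounds on the updates

Lemma E.1 gives $|F_n|\le Ch^{-1/2}$, and hence the crude bound $|G_n|\le Ch^{-1/2}$. Since $\varepsilon\le h^2$, telescoping gives $\sum\psi_n\le C\log(1/\varepsilon)$. The second part of the lemma then gives $h\sum|F_n|^2\le C\log(1/\varepsilon)$.

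Put

$$
\Delta_n=|G_n-M_n|+|G_{n+1}-M_n|,\qquad \xi_n=h+h|F_n|^2+\Delta_n^2/h.
$$

The warm start and the Lipschitz gradient give $\Delta_n\le Ch\sum_{j=0}^n\beta_1^j|F_{n-j}|$. Consequently,

$$
h\sum\xi_n\le C\zeta,\qquad \Delta_n\le\xi_n,\qquad \Delta_n|F_n|\le\xi_n.\tag{17}
$$

By smoothness,

$$
\mathcal L(\theta_{n+1})\le\mathcal L(\theta_n)-h\langle M_n,F_n\rangle+Ch\xi_n,
$$

and $\langle M_n,F_n\rangle\ge|M_n|^2/\|S_n\|$. For small $\zeta$, the loss therefore stays below $\mathcal L(\theta_0)+1$. So $G_n$, $M_n$ and $S_n$ are bounded in terms of $\mathcal L$ and $\theta_0$ alone.

Summing the same inequality bounds $h\sum|M_n|^2$ in these terms. Since $h\sum\Delta_n^2\le Ch\zeta\le1$, we get $h\sum|G_n|^2\le C'$. This proves the last assertion of the theorem.

### Step 2: The small eigenvalues and the leading eigenspace

The warm start gives $V_n\succeq\beta_2^nG_0G_0^{\mathsf T}$. So the top $b$ eigenvalues of $\beta_2V_n$ are at least some $c>0$. Let $\Pi_n$ project onto corresponding eigenvectors, and put $\Pi_n^\perp=I-\Pi_n$. Then $\Pi_0=\Pi$ and $|\Pi_nF_n|\le C$.

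Define

$$
\widehat S_n=(V_n+h^2I)^{1/2},\qquad t_n=\operatorname{tr}(\Pi_n^\perp\widehat S_n),\qquad q_n=\langle\Pi_n^\perp M_n,F_n\rangle.
$$

Since $\Pi_n$ commutes with $S_n$, we have $q_n\ge0$ and $|\Pi_n^\perp M_n|^2\le t_nq_n$. Hence

$$
|\Pi_n^\perp G_n|+|\Pi_n^\perp G_{n+1}|\le2\sqrt{t_nq_n}+\xi_n.\tag{18}
$$

Ky Fan's principle gives $t_{n+1}\le\operatorname{tr}(\Pi_n^\perp\widehat S_{n+1})$. The function $V\mapsto\operatorname{tr}(\Pi_n^\perp(V+h^2I)^{1/2})$ is concave, with gradient $\frac12\Pi_n^\perp\widehat S_n^{-1}$ at $V_n$. Also $\widehat S_n^{-1}\preceq S_n^{-1}$ and $\widehat S_n^{-1}\preceq h^{-1}I$. Therefore

$$
t_{n+1}-t_n\le\frac\delta2\Big(|\Pi_n^\perp G_{n+1}|_{\widehat S_n^{-1}}^2+\frac{d\varepsilon}h\Big)\le\delta(q_n+d\xi_n).\tag{19}
$$

Suppose that $t_n^2\le c/4$. Since $\|V_{n+1}-V_n\|\le Ch$, the lower $d-b$ eigenvalues of $V_{n+1}$ are at most $c/2$. Moreover,

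$$
\Pi_nV_{n+1}\Pi_n\succeq c\,\Pi_n,\qquad \Pi_n^\perp V_{n+1}\Pi_n=\delta\,\Pi_n^\perp G_{n+1}G_{n+1}^{\mathsf T}\Pi_n.
$$

The Davis–Kahan theorem and (18) give

$$
\|\Pi_{n+1}-\Pi_n\|\le Ch\big(\sqrt{t_nq_n}+\xi_n\big).\tag{20}
$$

### Step 3: The loss in the remaining directions

Let $Y_n$ minimize $\mathcal L$ over the affine space $\{\theta:\Pi_n\theta=\Pi_n\theta_n\}$, and put $\varphi_n=\mathcal L(\theta_n)-\mathcal L(Y_n)$. Then $\varphi_0=0$. Optimality, strong convexity and smoothness give

$$
\Pi_n^\perp\nabla\mathcal L(Y_n)=0,\qquad |\theta_n-Y_n|\le C|\Pi_n^\perp G_n|,\qquad |\Pi_n^\perp G_n|^2\le C\varphi_n.\tag{21}
$$

The definition of $Y_n$ also gives

$$
\Pi_n(Y_{n+1}-Y_n)=-h\Pi_nF_n+(\Pi_n-\Pi_{n+1})(Y_{n+1}-\theta_{n+1}).
$$

By convexity and (21),

$$
\mathcal L(Y_{n+1})-\mathcal L(Y_n)\ge-h\langle\nabla\mathcal L(Y_n),F_n\rangle-C\|\Pi_{n+1}-\Pi_n\|.
$$

Subtract this from the smoothness bound for $\mathcal L(\theta_{n+1})-\mathcal L(\theta_n)$:

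$$
\varphi_{n+1}-\varphi_n\le-h\langle G_n-\nabla\mathcal L(Y_n),F_n\rangle+Ch\xi_n+C\|\Pi_{n+1}-\Pi_n\|.
$$

By (17) and (21), the inner product satisfies

$$
\begin{aligned}
\langle G_n-\nabla\mathcal L(Y_n),F_n\rangle
&=\langle\Pi_n^\perp G_n,F_n\rangle+\langle G_n-\nabla\mathcal L(Y_n),\Pi_nF_n\rangle\\
&\ge q_n-\xi_n-C|\Pi_n^\perp G_n|.
\end{aligned}
$$

With (18), (20) and the arithmetic–geometric mean inequality, we obtain

$$
\varphi_{n+1}-\varphi_n\le-\tfrac h2q_n+Ch(t_n+\xi_n).\tag{22}
$$

### Step 4: Conclusion

Set $\Omega_n=\varphi_n+\ell t_n/4$, so that $\Omega_0\le Ch$. Since $\ell\delta=h$, inequalities (19) and (22) give

$$
\Omega_{n+1}+\tfrac h4q_n\le(1+Ch)\Omega_n+Ch\xi_n
$$

as long as $t_n^2\le c/4$.

By Grönwall's inequality and (17), $\Omega_n+h\sum_{k<n}q_k\le C\zeta$ up to and including the first step at which that condition fails. For small $\zeta$ this bound implies the condition, so it never fails.

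Summing (20) now gives $\|\Pi_n-\Pi\|\le C\zeta$, and (21) gives $|\Pi_n^\perp G_n|\le C\sqrt\zeta$. Together these yield $|(I-\Pi)G_n|\le C\sqrt\zeta$. ∎

## E Auxiliary Results

We used three standard facts about symmetric matrices [22].

- *Löwner–Heinz.* The map $V\mapsto V^{1/2}$ is monotone and concave in the semidefinite order on positive semidefinite matrices.
- *Ky Fan.* The sum of the $k$ smallest eigenvalues of $V$ is the minimum of $\operatorname{tr}(\Pi V)$ over orthogonal projectors $\Pi$ of rank $k$.
- *Davis–Kahan.* Let $\Pi$ be an orthogonal projector of rank $b$ with $\Pi V\Pi\succeq c\Pi$, where $c>0$. Suppose all but the top $b$ eigenvalues of $V$ are at most $c/2$. Then the leading rank-$b$ spectral projector $\Pi'$ of $V$ satisfies $\|\Pi'-\Pi\|\le(2/c)\|(I-\Pi)V\Pi\|$.

**Lemma E.1 (Size of the updates).** *Let $\delta\le(1-\beta_1)/2$ and $\psi_n=\log\det V_n-\log\det(\beta_2V_{n-1})$. From either start, and for any gradient sequence,*

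$$
\|F_n\|\le\frac2{\sqrt\delta},\qquad \sum_{k=0}^n|F_k|^2\le\frac2\delta\sum_{k=0}^n\psi_k+4d(n+1).
$$

*Proof.* For $k<0$, put $G_k=M_k=M_{-1}$ and $V_k=V_{-1}$. The recursions for $M$ and $V$ then hold at all integers. Hence

$$
F_n=\sum_{j\ge0}(1-\beta_1)\beta_1^jS_n^{-1}G_{n-j},\qquad
V_n\succeq\beta_2^jV_{n-j}\succeq\delta\beta_2^jG_{n-j}G_{n-j}^{\mathsf T}.
$$

It follows that $\|S_n^{-1}G_{n-j}\|\le\delta^{-1/2}\beta_2^{-j/2}$. The assumption on $\delta$ gives $\sum_j(1-\beta_1)(\beta_1/\beta_2)^j\le2$, which proves the first bound.

For the second bound, the inequality $1-1/x\le\log x$ gives

$$
\delta|S_k^{-1}G_k|^2\le\operatorname{tr}(I-\beta_2V_k^{-1}V_{k-1})\le\psi_k.
$$

By Jensen's inequality and $V_n\succeq\beta_2^jV_{n-j}$,

$$
|F_n|^2\le\delta^{-1}\sum_{j\ge0}(1-\beta_1)(\beta_1/\beta_2)^j\psi_{n-j}.
$$

Sum over the steps, using $\psi_k=-d\log\beta_2\le2d\delta$ for $k<0$. ∎
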